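# Variable selection and interaction detection in linear time under an unknown design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse regression can find interacting variables by examining the predictors one at a time. Existing guarantees of this kind assume that the predictors are normal or independent, or else assume that the interactions are visible in this way. We replace these assumptions by a lower bound on the unknown joint distribution of the predictors. It holds, for example, for any random vector with bounded second moments plus a small independent normal perturbation. A stepwise procedure applied to two extreme slices of the response then retains all relevant variables of any continuous regression function that is unbounded in each of them. It uses $n=O(\log p)$ observations and $O(np)$ operations, whatever the order of the interactions. For polynomials of fixed degree in $s$ variables with signal strength $\delta$, a two-stage version selects exactly the relevant variables from $(2s/\delta)^{O(s)}\log p$ observations. For $\delta\le 1/s$ we prove a statistical query lower bound that matches this up to the constant in the exponent. The lower bound already holds for two-way interactions among blocks of predictors that are standard normal 99% of the time.

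## 1 Introduction

The main obstacle to finding interactions among many predictors is computation. A polynomial of degree $d$ in a few of $p$ predictors can be identified from $O(\log p)$ observations, but there are about $p^d$ candidate terms. Hierarchical methods (Bien et al., 2013; Hao and Zhang, 2014) restrict attention to interactions accompanied by main effects.

Jiang and Liu (2013) proposed another route, based on the sliced inverse regression of Li (1991). Consider

$$Y=X_1X_2+\epsilon. \tag{1}$$

With independent normal predictors, the variance of $X_1$ changes across slices of $Y$, so $X_1$ can be found without examining any pairs. Their procedure Siri is a stepwise search built on this observation. Its consistency theorem assumes that the predictors are normal within slices, that $p=o(\sqrt n)$, and that every relevant variable is "detectable", meaning that it becomes visible once certain others have been selected.

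Detectability depends on the distribution of the predictors. If the predictors in (1) are independent random signs, each is independent of $Y$. This raises the question of when the cost $O(p)$ can be guaranteed for an unknown distribution.

Later work has relaxed normality while keeping some form of detectability. Li and Liu (2019) assume a stepwise version. Fan et al. (2016) assume that $X_j^2$ is correlated with $Y^2$, and verify this for two-way interactions of independent normal predictors. Liu and Ruan (2020) approach pure interactions through a kernel objective.

Guarantees for whole classes of polynomials have needed special designs. Andoni et al. (2014) treat independent normal or uniform predictors. Andoni et al. (2019) treat one monomial in correlated normal predictors. Chen and Meka (2020) and Damian et al. (2025) treat standard normal predictors. Related results for sparse functions concern product distributions, either fixed (Joshi et al., 2024) or randomly chosen (Kalai et al., 2009). For all sparse polynomials over a nonparametric class of dependent designs, we know of no earlier guarantee in which the power of $p$ in the cost is independent of the degree and the sparsity.

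We show that the power can be one. The argument rests on the fact that a continuous function cannot be very large unless one of its arguments is large. Thus the relevant variables jointly account for almost every observation in an extreme slice of $Y$. Irrelevant variables may account for most of these observations too, through their dependence on the relevant ones. They cannot account for those in which one relevant variable is large on its own. Variable selection thereby becomes a convex covering problem.

We also determine the statistical price of linear cost. Our procedure finds coefficients of size $(\log p/n)^{c/s}$, where $s$ bounds the number of relevant variables. In the statistical query model the order $1/s$ of this exponent cannot be improved, although the model is parametric.

Several ingredients are borrowed. Chen and Meka (2020) used the fact that a large value of a polynomial forces a large argument, for normal predictors. Aghbalou et al. (2024) used extreme slices for dimension reduction. Selection by greedy covering goes back to Haussler (1988), and our iteration is that of Frank and Wolfe (1956), analyzed as in Jaggi (2013). We remove the errors by Fourier deconvolution (Stefanski and Carroll, 1990). The lower bound combines the orthogonality argument of Blum et al. (1994) with moment matching (Lepski et al., 1999; Diakonikolas et al., 2017).

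Section 2 states the condition on the design, and Section 2.1 introduces the stepwise procedure. Sure screening is established in Section 2.2, exact selection in Section 2.3 and the lower bound in Section 2.4. Section 2.5 discusses tuning and Section 3 concludes. All proofs are in Appendix A.

## 2 Inverse regression with an unknown distribution of predictors

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ has law $P_X$. The response depends on $X$ through $X_S$, where $S$ is unknown and $|S|\le s<p/2$. For vectors, $|\cdot|$ is the Euclidean norm. For measures, $P\ge Q$ means that $P-Q$ is nonnegative.

**Condition 1.** There are a constant $K\ge1$ and a positive continuous function $q$ on $\mathbb R$ such that, for every nonempty $B$ with $|B|\le 2s$,

$$P_X\ \ge\ \Big(\prod_{j\in B}q(x_j)\,dx_j\Big)\otimes Q_B .$$

Here $Q_B$ is some probability measure on the remaining coordinates with $\int x_l^2\,dQ_B\le K$ for all $l\notin B$. We say that the condition holds *with normal tails* if one can take $q(x)=e^{-K(1+x^2)}$.

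The condition constrains only a small component of $P_X$. The rest is arbitrary, and we are not told which observations come from which part.

**Proposition 1.** *Condition 1 holds with normal tails, with $K$ independent of $p$ and $s$, in each of the following cases.*

*(a) $X=X^0+\sigma Z$, where $\sigma>0$ is fixed, $X^0$ is any random vector with $E(X_j^0)^2\le1$, and $Z\sim N(0,I_p)$ is independent of $X^0$.*

*(b) The second moments are bounded, and each predictor has conditional density at least $ce^{-Cx^2}$ given the others, for fixed $c,C>0$.*

*(c) $P_X$ is a mixture that gives a fixed positive weight to a law of type (a) or (b).*

Up to scaling, case (a) contains all normal laws and normal mixtures with bounded second moments and covariance eigenvalues bounded below. The largest eigenvalue may be of order $p$. Case (c) contains the corresponding multivariate $t$ laws.

### 2.1 A stepwise procedure for covering a slice

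Let $W=W(X,Y)$ be a weight with $|W|\le2$, such as the indicator of a slice, and put $W_i=W(x_i,y_i)$. Given $R>0$, let

$$h(x)=\min(x^2/R^2,\,1).$$

The procedure $\mathrm{Cover}(W,R,T)$ is offered a set of predictors, by default all of them. It starts from $\lambda^0=0$ and repeats two steps for $t=1,\dots,T$:

1. Choose an offered predictor $j_t$ that maximizes
$$\hat G_j=\frac1n\sum_{i=1}^n W_i\Big(1-\sum_l\lambda_l^{t-1}h(x_{il})\Big)_+h(x_{ij}).$$
2. Set $\lambda^t_j=(s/t)\,\#\{u\le t: j_u=j\}$ for every $j$.

The first choice is the predictor with the largest truncated second moment in the slice, much as in Siri. Later choices discount the observations already accounted for. A predictor may be chosen repeatedly. The total cost is $O(Tnp)$.

**Proposition 2.** *Let $0<\eta\le1$, and let $w:\mathbb R^p\to[0,1]$ satisfy $|E(W\mid X)-w(X)|\le\eta/(16s)$. Suppose that*

$$s^2(1+\log T)/T\le\eta/2,\qquad n\ge 2^{12}s^2\eta^{-2}\,T\log p. \tag{2}$$

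*With probability at least $1-4p^{-T}$, the following holds for all sets $B,D$ of offered predictors with $|B|\le s$. Put $b=E[w(X)1\{|X_B|<R\}]$. Let $\nu\le w\,P_X$ be a measure of mass $\mu>0$ such that $\int h(x_l)\,d\nu\le\alpha\mu$ for every offered $l\notin D$, where $\alpha\ge0$. Then*

$$\sum_{l\in D}\lambda_l^T\ \ge\ 1-s\alpha-\sqrt{(b+\eta)/\mu}. \tag{3}$$

Here $b$ is the mass of the part of the slice that $B$ fails to cover, and $\nu$ is a part that only $D$ can cover. The bound requires no control of the dependence among predictors on the rest of the slice.

### 2.2 Sure screening from two extreme slices

**Condition 2.** The response is $Y=g(f(X_S)+\epsilon)$, where $g$ is strictly increasing and $f$ is continuous. The error is independent of $X$, and $Ee^{u\epsilon}<\infty$ for all real $u$. There is $b_0>0$ such that, for each $j\in S$, the function $f$ is unbounded on

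$$\{x\in\mathbb R^S:\ |x_l|\le b_0\text{ for all }l\ne j\}.$$

Every polynomial that depends on all its arguments has this property. None of $f$, $g$ and the error law is assumed known.

**Theorem 3.** *Under Conditions 1 and 2 there are integers $R,T$, rational numbers $y_+,y_-$ and a constant $C$ with the following property. Run $\mathrm{Cover}(W,R,T)$ with $W=1\{Y>y_+\}$ and again with $W=1\{Y<y_-\}$. Let $\hat S$ consist of the predictors chosen more than $T/(s+1)$ times in either run. Then $|\hat S|\le2s$, and*

$$P(S\subset\hat S)\ge1-1/p\qquad\text{whenever } n\ge C\log p.$$

*The quantities $R,T,y_\pm,C$ depend only on $s,f,g,q,K$ and the error law. In particular, they do not depend on $p$ or otherwise on $P_X$, and the cost is $O(np)$.*

**Remark 1.** The theorem covers every polynomial model simulated by Jiang and Liu (2013), including $X_1X_2X_3$ and $X_1^2X_2$, under every design in Proposition 1. It requires no heredity, no linearity condition and no detectability assumption.

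### 2.3 A two-stage procedure for polynomial models

For weak signals, the slices in Theorem 3 can lie very far in the tails. We obtain an explicit rate by conditioning on the variables already found and replacing slice indicators with smooth signed weights. This also allows errors with only two moments.

**Condition 3.** The response is $Y=f(X_S)+\epsilon$, where $f$ is a polynomial of degree at most $d$ with coefficients in $[-1,1]$. Each $j\in S$ occurs in a monomial whose coefficient has absolute value at least $\delta\in(0,1]$. The error is independent of $X$, with mean zero, variance at most one and an otherwise unknown law.

Put $\Gamma=2s/\delta$ and

$$R=2\sqrt{Ks},\quad k=C_1s,\quad \theta=\Gamma^{-C_2},\quad \eta=\Gamma^{-C_3s},\quad L=\Gamma^{C_4s},$$

where $C_1,\dots,C_4$ are suitable integers depending only on $d$ and $K$. Let $T$ be the smallest integer satisfying the first inequality in (2).

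A *cell* of a set $A$ is a half-open cube of the grid $\theta\mathbb Z^A$ that lies in the ball $\{|a|\le R\}$. The empty set has one cell, which imposes no restriction. Consider the real trigonometric polynomials

$$u(y)=\sum_{|l|\le k}c_l\,e^{2\mathrm il\theta y},\qquad \sum_l|c_l|\le2. \tag{4}$$

Let $\mathcal U$ be an $\eta/(16s)$-net of this set in the norm $\sum|c_l|$, of size $\Gamma^{O(s^2)}$.

- **Stage 1.** Start a list with the empty set. For each listed $A$ with $|A|<s$, each cell $V$ of $A$ and each $u\in\mathcal U$:
  1. Run $\mathrm{Cover}(W,R,T)$ with $W=1\{X_A\in V\}u(Y)$, offering the predictors outside $A$.
  2. Add $A\cup\{j\}$ to the list for every $j$ with $\lambda_j^T\ge1/(2s)$.

- **Stage 2.** Truncate $Y$ at $\pm L$. For each union $D$ of two listed sets:
  1. Fit a polynomial of degree $d$ in $X_D$ by least squares, using the observations with $X_D\in[-1,1]^D$.
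  2. Let $\hat S(D)$ be the set of variables occurring in a fitted monomial whose coefficient exceeds $\delta/2$ in absolute value.

  Return a listed $A$ such that $\hat S(A\cup A')=A$ for every listed $A'$.

**Theorem 4.** *Assume Condition 1 with normal tails and Condition 3. There is $C=C(d,K)$ such that, if*

$$n\ge(2s/\delta)^{Cs}\log p,$$

*then the two-stage procedure returns $S$ with probability at least $1-1/p$. It uses at most $(2s/\delta)^{Cs^3}np$ operations.*

### 2.4 Optimality of the exponent

A *statistical query* procedure (Kearns, 1998) adaptively submits functions $\psi(X,Y)$ with values in $[-1,1]$. Each answer is guaranteed only to lie within a tolerance $\xi$ of $E\psi$. A query may involve all the predictors. Sample averages answer a polynomial number of fixed queries from $O(\xi^{-2}\log p)$ observations, so $\xi^{-2}$ plays the role of $n/\log p$.

The proof of Theorem 4 uses the data only through such averages. For fixed $s,d,\delta$, the two-stage procedure therefore succeeds with $O(p)$ queries of tolerance $\Gamma^{-Cs}$.

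Below, $s,d,\delta$ are fixed and $p\to\infty$. A procedure may report any set of $o(p)$ predictors. We say that it *fails* on a finite family of models if, for a uniformly chosen model and suitable valid answers, the probability that it reports even one relevant predictor tends to zero.

**Theorem 5.** *In each case below there is a family of models with standard normal errors, satisfying Condition 3 and Condition 1 with normal tails and $K=2$, that has the stated properties.*

*(a) Let $d=2$, $s\ge s_0$ and $0<\delta\le1$. Every procedure that makes $o(p^2)$ queries of tolerance*

$$\xi=\Big(2+\frac1{\delta\sqrt s}\Big)^{-cs}$$

*fails. Here $c>0$ and $s_0$ are absolute constants. The predictors form independent blocks, and the law of each block is at least $0.99\,N(0,I)$.*

*(b) Let $d\ge2$, $s\ge s_0(d)$ and $0<\delta\le1$. Every procedure that makes $o(p^d)$ queries of tolerance $\exp(-c_d\,s^{1/(d-1)})$ fails, for a constant $c_d>0$. Moreover $P_X\ge0.99\,N(0,I_p)$.*

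**Remark 2.** If $\delta\le1/s$, the base in (a) is at least $\Gamma^{1/6}$. Quadratic models satisfy Condition 3 for every $d\ge2$. Hence, for every $d\ge2$, $K\ge2$ and $s\ge s_0$, the tolerance needed for selection with $O(p)$ queries is

$$(s/\delta)^{-\Theta(s)}.$$

For exactly independent normal predictors and two-way interactions, $\mathrm{Cov}(X_j^2,Y^2)\ge2\delta^2$ (Fan et al., 2016, Proposition 1). A one percent change in the law of each block thus turns a polynomial requirement into an exponential one. By (b), no procedure using $o(p^d)$ queries restores a polynomial dependence on $s$.

**Remark 3.** Unboundedness cannot be dropped for either the design or the function. Take $f=\prod_{j\le d}x_j$ with independent random signs, or $f=\cos(2\pi\sum_{j\le d}\Phi(x_j))$ with standard normal predictors, where $\Phi$ is the normal distribution function. In both cases $Y$ is independent of any $d-1$ predictors. With normal errors, Lemma 2 below rules out $o(p^d)$ queries at every fixed tolerance.

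### 2.5 Implementation issues

The tuning values in Theorem 3 need not be known. The tuples $(s,R,T,y_+,y_-)$ form a countable set. Run the first $H_p$ of them in a fixed order and take the union of the outputs. If $H_p\to\infty$, a valid tuple is eventually included. If $H_p$ grows slowly enough, the union has at most $\log p$ elements and the cost is $O(np\log p)$.

The constants have not been optimized, and the nets in Stage 1 are meant to establish a rate. We make no claim about performance at small sample sizes.

## 3 Conclusions

Interactions of any fixed order can be found one predictor at a time, without a model for the predictors. It is enough that each relevant variable can drive the regression function to an extreme, and that the design occasionally lets it do so alone. For polynomial models with $\delta\le1/s$, a sample size of $(s/\delta)^{O(s)}\log p$ suffices, and the order of the exponent is optimal for statistical query procedures of linear cost.

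The lower bound counts queries and does not apply to all algorithms. For example, fast matrix multiplication can search for correlated pairs in subquadratic time (Valiant, 2015). Other open problems are the exact exponent when $d\ge3$ and between $p^2$ and $p^d$ queries are allowed, and the treatment of regression functions with poles.

## A Proof of Theorems

### A.1 Proof of Proposition 1

For (a), the event $\{|X^0_B|^2\le2|B|\}$ has probability at least $1/2$. On this event, the density of $X_B$ given $X^0$ and $Z_{B^c}$ is at least

$$(2\pi\sigma^2)^{-|B|/2}\exp\{-(|x_B|^2+2|B|)/\sigma^2\}.$$

Let $Q_B$ be the law of $X_{B^c}$ given the event. Its second moments are at most $2(1+\sigma^2)$.

For (b), the density of $X_j$ given any subset of the other predictors is an average of its full conditional densities, so it has the same lower bound. Apply the chain rule and take $Q_B$ to be the law of $X_{B^c}$.

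For (c), multiply $q$ by the mixture weight. In each case a large enough $K$ gives normal tails. ∎

### A.2 Proof of Proposition 2

Write $\mathbf h=(h(X_l))_l$ and define

$$J(\lambda)=E\big[w(X)(1-\lambda^\top\mathbf h)_+^2\big],\qquad G_j(\lambda)=E\big[w(X)(1-\lambda^\top\mathbf h)_+h(X_j)\big].$$

The function $J$ is convex, and $\partial_jJ=-2G_j\le0$. Put $\xi=\eta/(8s)$.

Each score that the procedure could compute is determined by a sequence of at most $T$ indices. There are at most $2p^T$ such sequences, and each score averages variables in $[-2,2]$. By Hoeffding's inequality, all scores are within $\xi/2$ of their means, except with probability

$$4p^Te^{-n\xi^2/32}\le4p^{-T}.$$

The assumption on $W$ then gives $|\hat G_j-G_j(\lambda^{t-1})|\le\xi$ for all $j$ and $t$. We work on this event.

Let $1_B$ be the indicator vector of $B$ and $e_j$ the $j$th unit vector. Since $\sum_{l\in B}h(x_l)\ge1$ when $|x_B|\ge R$, we have $J(1_B)\le b$. At $\lambda^{t-1}$,

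$$\nabla J^\top(se_{j_t})\le-2s\max_jG_j+4s\xi\le\nabla J^\top1_B+4s\xi.$$

Also $\lambda^t=\lambda^{t-1}+(se_{j_t}-\lambda^{t-1})/t$ and $|(se_{j_t}-\lambda^{t-1})^\top\mathbf h|\le s$. The derivative of $z\mapsto z_+^2$ is 2-Lipschitz. Together with convexity, this shows that $a_t=J(\lambda^t)-J(1_B)$ satisfies

$$ta_t\le(t-1)a_{t-1}+4s\xi+s^2/t.$$

Summing gives $a_T\le4s\xi+s^2(1+\log T)/T\le\eta$, so $J(\lambda^T)\le b+\eta$.

On the other hand, $h\le1$ and $\sum_l\lambda_l^T=s$. Jensen's inequality under $\nu/\mu$ yields

$$J(\lambda^T)\ge\mu\Big(1-s\alpha-\sum_{l\in D}\lambda_l^T\Big)_+^2 .$$

Comparing the two bounds proves (3). ∎

### A.3 Proof of Theorem 3

At most $s$ predictors can each be chosen more than $T/(s+1)$ times, so $|\hat S|\le2s$.

Put $\kappa=1/(3s+3)$. Choose an integer $R$ such that $\alpha=\max(K,b_0^2)/R^2$ satisfies $s\alpha\le\kappa$. Let $M=\max_{|x|\le R}|f(x)|$.

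Let $S_+$ be the set of $j\in S$ for which $f$ is unbounded above on the region in Condition 2, and suppose that it is nonempty. For $j\in S_+$, continuity gives a nonempty bounded open subset $U_j$ of that region on which $f>M+2$. Put

$$\mu_0=\min_{j\in S_+}\int_{U_j}\prod_{l\in S}q(x_l)\,dx>0,\qquad F(z)=P(\epsilon>z).$$

There is $z$ such that

$$F(z)>0,\qquad F(z+1)\le\eta:=\tfrac12\kappa^2\mu_0F(z).$$

Otherwise $F$ would be bounded below by a geometric sequence along an arithmetic progression, contradicting the finiteness of all exponential moments.

Choose a rational $y_+$ strictly between $g(M+z+1)$ and $g(M+z+2)$. Let $w(x)=P(Y>y_+\mid X=x)$. If $|x_S|<R$, then $w(x)\le F(z+1)$. Hence $b\le\eta$ for $B=S$. If $x_S\in U_j$, then $w(x)\ge F(z)$. By Condition 1, the measure

$$\nu_j=F(z)\Big(1_{U_j}(x_S)\prod_{l\in S}q(x_l)\,dx_S\Big)\otimes Q_S$$

is therefore at most $wP_X$. Its mass is at least $\mu_0F(z)$, and the average of $h(x_l)$ under it is at most $\alpha$ for every $l\ne j$.

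Take $T\ge4$ and $C$ large enough for (2). Proposition 2 with $D=\{j\}$ gives, simultaneously for $j\in S_+$,

$$\lambda_j^T\ge1-2\kappa>s/(s+1).$$

Thus each $j\in S_+$ is chosen more than $T/(s+1)$ times. For the remaining $j\in S$, the function $f$ is unbounded below, and the same argument applies to the lower slice. Taking the larger $T$ and the corresponding $C$, the total failure probability is at most $8p^{-T}\le1/p$. ∎

### A.4 Proof of Theorem 4

In this section $c$ and $C$ denote positive constants depending only on $d$ and $K$. We first show that the variables not yet found can move $f$ well outside its usual range.

**Lemma 1.** *Let $A\subsetneq S$ and $B=S\setminus A$. If $C_2$ is large enough, there are a cell $V$ of $A$, a cube $U\subset\mathbb R^B$, and numbers $y_0$ and $M\in[c\delta,\Gamma^C]$ such that:*

1. *$P(X_A\in V)\le e^{Cs}\theta^{|A|}$, $\mathrm{vol}(U)\ge e^{-Cs}$, and $|x|^2\le Cs$ on $V\times U$;*
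2. *$|f(a,z)-y_0|\le2M$ for $a\in V$ and $|z|\le R$;*
3. *$6M\le|f(a,z)-y_0|\le10M$ for $a\in V$ and $z\in U$.*

*The constants here do not depend on $C_1,\dots,C_4$.*

*Proof.* Put $r(a,z)=f(a,z)-f(a,0)$, $\mathcal K=\{|a|\le R,\ |z|\le R\}$ and $M=\max_{\mathcal K}|r|$. Counting monomials gives $M\le\Gamma^C$.

Some monomial of $r$ has a coefficient of size at least $\delta$. Set all variables outside that monomial to zero. Equivalence of norms for polynomials of degree $d$ in at most $d$ variables gives $M\ge c\delta$.

We use Markov's inequality: a polynomial $P$ of degree at most $d$ on an interval of length $\ell$ satisfies $\max|P'|\le2d^2\ell^{-1}\max|P|$. Let $(a^*,z^*)$ attain $M$, and put $\Lambda=16d^2$. The polynomial $\rho\mapsto r(a^*,\rho z^*)$ vanishes at 0 and has absolute value $M$ at 1. Its absolute value therefore equals $8M$ at some $\rho\in[0,\Lambda]$. Put $z^\circ=\rho z^*$.

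Extrapolation along lines through the origin gives $|r|\le CM$ on $(\Lambda+2)\mathcal K$. Markov's inequality along segments of length $R$ then gives $|\nabla r|\le CM/R$ on $(\Lambda+1)\mathcal K$. Hence there is a constant $c_1\in(0,1)$ such that $7M\le|r|\le9M$ within distance $c_1R$ of $(a^*,z^\circ)$.

Let $U'$ and $U$ be the cubes of side $c_1$ centered at $(1-c_1/4)a^*$ and $z^\circ$. Since $R\ge2\sqrt s$, the set $U'\times U$ lies within that distance, and $U'\subset\{|a|\le R\}$. For $\theta\le c_1/4$, the cells inside $U'$ have total volume at least $(c_1/2)^{|A|}$. One of them, $V$, therefore satisfies $P(X_A\in V)\le(2/c_1)^s\theta^{|A|}$. This proves the first claim.

The function $f(\cdot,0)$ has Lipschitz constant at most $\Gamma^C$ on $\{|a|\le R\}$. For large $C_2$ it varies by at most $M$ on $V$. Let $y_0$ be its value at the center of $V$. The other two claims follow. ∎

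*Proof of Theorem 4.* **Stage 1.** Fix $A\subsetneq S$, take the objects of Lemma 1, and set

$$w(x)=1\{x_A\in V\}\,\sin^{2k}\big(\theta(f(x_S)-y_0)\big).$$

Once $C_1$ is fixed, we choose $C_2$ so that also $10\theta M\le1$ and $2k\theta\le1$. We have $\frac56|v|\le|\sin v|\le|v|$ for $|v|\le1$. Hence

$$b=E[w(X)1\{|X_B|<R\}]\le e^{Cs}\theta^{|A|}(2\theta M)^{2k}.$$

By Condition 1, $wP_X$ dominates

$$\nu=e^{-Cs}(5\theta M)^{2k}\,\big(1_{V\times U}\,dx_S\big)\otimes Q_S,$$

whose mass satisfies $\mu\ge e^{-C's}\theta^{|A|}(5\theta M)^{2k}$.

Choose $C_1$ so that $b\le\mu/32$. This choice does not involve $\theta$. Since $M\ge c\delta$, we can then choose $C_3$ so that $\eta\le\mu/32$. The offered predictors outside $B$ are those outside $S$, so we may take $\alpha=K/R^2=1/(4s)$.

It remains to realize $w$ by an observable weight. Write

$$\sin^{2k}(\theta(y-y_0))=\sum_{|l|\le k}\gamma_le^{2\mathrm il\theta y},\qquad \sum|\gamma_l|=1.$$

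The characteristic function $\varphi$ of $\epsilon$ satisfies $|\varphi(v)-1|\le v^2/2\le1/2$ for $|v|\le1$. Thus

$$u^*(y)=\sum_{|l|\le k}\frac{\gamma_l}{\varphi(2l\theta)}\,e^{2\mathrm il\theta y}$$

is real, belongs to the set (4), and satisfies $E[1\{X_A\in V\}u^*(Y)\mid X]=w(X)$. Some $u\in\mathcal U$ is uniformly within $\eta/(16s)$ of $u^*$.

We have $T\le\Gamma^{Cs}$, so (2) holds under the assumed sample size. Apply Proposition 2 to the run with this $V$ and $u$, taking $D=B$. It gives

$$\sum_{l\in B}\lambda_l^T\ge1-\tfrac14-\tfrac14=\tfrac12 .$$

Hence some $j\in S\setminus A$ has $\lambda_j^T\ge1/(2s)$.

The pair $(V,u)$ is a nonrandom function of $A$. The conclusion therefore holds for all $A\subsetneq S$, except with probability $2^s\cdot4p^{-T}\le1/(2p)$. By induction, $S$ is then on the list.

**Stage 2.** Let $D\supset S$ with $|D|\le2s$. Let $\phi$ be the vector of the $N\le(2s+1)^d$ monomials of degree at most $d$ in $X_D$, multiplied by $1\{X_D\in[-1,1]^D\}$.

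The Lebesgue Gram matrix of these monomials on the cube is a principal submatrix of a tensor power of a fixed positive definite matrix. Condition 1 therefore gives $E\phi\phi^\top\succeq e^{-Cs}I$.

If $\beta$ is the coefficient vector of $f$, then $E\phi Y=(E\phi\phi^\top)\beta$. Since $|f|\le N$ on the cube, truncating $Y$ changes each entry of $E\phi Y$ by at most $(N^2+1)/L$. Consequently, for large $C_4$, every fitted coefficient is within $\delta/3$ of the true one, provided that all entries of the empirical normal equations are within $\Gamma^{-Cs}$ of their means.

These entries are averages of variables bounded by $L$, and there are at most $(p+1)^{2s}$ sets $D$. By Hoeffding's inequality, the required accuracy holds for all of them except with probability $1/(2p)$.

On this event $\hat S(D)=S$ for every such $D$. Thus $A=S$ passes the final test, and any $A$ that passes satisfies $A=\hat S(A\cup S)=S$.

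**Cost.** Each listed set has $\Gamma^{O(s)}$ cells and gives rise to $\Gamma^{O(s^2)}$ runs. Each run adds at most $2s^2$ sets. The depth is at most $s$, so the list has $\Gamma^{O(s^3)}$ members, which gives the stated cost. ∎

### A.5 Proof of Theorem 5

**Lemma 2.** *Let $P$ be a law of $(X^1,\dots,X^d,Y)$, with $X^g\in\mathbb R^m$, that is absolutely continuous with respect to $\Psi^{\otimes d}\otimes\Pi$. Suppose that deleting any one $X^g$ leaves a law within $L^1$ distance $\Delta>0$ of $\Psi^{\otimes(d-1)}\otimes\Pi$.*

*Divide the predictors into $\lfloor p/m\rfloor$ groups of size $m$. Give $Y$ and some $d$ of the groups the law $P$. Let the other groups be independent with law $\Psi$, and let any leftover predictors be independent standard normal. Then every procedure making $o(p^d)$ queries of tolerance at least $2^d\Delta$ fails on the family of all such placements.*

*Proof.* Let $P_0$ be the law under which all groups are independent with law $\Psi$, and $Y\sim\Pi$ is independent of them. Let $\ell$ be the density of $P$, and let $E_g$ denote integration over group $g$ under $\Psi$.

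Put $H=\prod_g(I-E_g)\ell$. Expanding the product gives $\|\ell-1-H\|_1\le(2^d-1)\Delta$. Truncating $\ell$ at a high level gives a bounded $H'$ with $E_gH'=0$ for all $g$ and $\|H-H'\|_1\le\Delta/2$.

The copies of $H'$ for different placements are orthogonal under $P_0$. By Bessel's inequality, a given query has inner product larger than $\Delta/2$ in absolute value with at most $4\|H'\|_2^2/\Delta^2$ of them. This number does not depend on $p$. For every other placement, the expectation under $P_0$ is a valid answer.

Fix any randomization of the procedure and answer its queries according to $P_0$. These answers are all valid for a fraction $1-o(1)$ of the placements. The resulting output does not depend on the placement and meets $o(p)$ groups. It therefore contains a relevant predictor for only a fraction $o(1)$ of the placements. ∎

In what follows $\omega=1/200$, and $\mathcal N$ is the standard normal law of the relevant predictors. Both designs will consist of independent blocks, each dominating $0.99\,N(0,I)$.

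*Proof of Theorem 5(a).* Let $m=\lfloor s/2\rfloor$ be large, and let $f=\delta x^\top x'$ for $x,x'\in\mathbb R^m$. Put

$$r=|x|/\sqrt m,\qquad r'=|x'|/\sqrt m,\qquad t=x^\top x'/m.$$

A nonnegative integrable function of $(r,r',t)$ supported on $\{|t|<rr'\}$ defines an absolutely continuous measure on pairs $(x,x')$ that is invariant under simultaneous rotations. The direction of $x$ is then uniform and independent of $(r,t)$. All our functions will be symmetric in $r$ and $r'$, and "marginal" will mean the marginal of $(r,t)$.

The marginal of $\mathcal N$ is $\chi(r)N_r(t)$, where $\chi$ is the density of $r$ and $N_r$ is the $N(0,r^2/m)$ density. We add two measures to $(1-\omega)\mathcal N$. The first makes $t$ independent of $r$ up to an exponentially small remainder. The second cancels the low-order moments of that remainder exactly.

**Step 1.** Let $I=[-1/4,1/4]$ and $G=[1-a,1+a]$, where $a\in(0,1/4)$ satisfies $(1-\omega)(1+a)/(1-a)\le1-\omega/2$. For $r\in G$ we have $N_r\le\frac{1+a}{1-a}N_{1+a}$. Hence there is a probability density $\pi$ supported on $I$ with

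$$\pi\ge(1-\omega)N_r+\omega\quad\text{on } I,\text{ for all } r\in G.$$

Put $\beta(r,t)=\chi(r)\{\pi(t)-(1-\omega)N_r(t)\}$ on $G\times I$ and zero elsewhere. For $t\in I$ define

$$Q_1(r,r',t)=\beta(r,t)\beta(r',t)\Big/\int\beta(u,t)\,du.$$

On its support $rr'>1/4\ge|t|$. The marginal of $(1-\omega)\mathcal N+Q_1$ is $\chi1_G\pi+\zeta$, where

$$\zeta(r,t)=(1-\omega)\chi(r)N_r(t)\,1\{(r,t)\notin G\times I\}.$$

Under $\mathcal N$, the event $\{(r,t)\notin G\times I\}$ has probability at most $Ce^{-cm}$. Also $E(r^2+r^{-2})^3\le C$. For $1\le k\le m$ we have $E(1+|t|)^{3k}\le C^k$, because $|t|\le rr'$ and $Er^{2l}=\prod_{i<l}(1+2i/m)$. Hölder's inequality gives an absolute $c_0>0$ such that

$$\iint(1+|t|)^k(r^2+r^{-2})\,\zeta\,dr\,dt\le C^ke^{-c_0m}. \tag{5}$$

**Step 2.** Let $L_i$ be the orthonormal Legendre polynomials on $I$, and put

$$e(r,t)=1_I(t)\sum_{i<k}L_i(t)\int L_i(u)\zeta(r,u)\,du.$$

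For each $r$, the function $(\zeta-e)(r,\cdot)$ has vanishing moments of orders $0,\dots,k-1$. We have $|L_i(u)|\le C^k(1+|u|)^k$ and $\pi\ge\omega$ on $I$. Hence $|e|\le\bar e\,\pi$, where $\bar e(r)=C^k\int(1+|u|)^k\zeta(r,u)\,du$ for a suitable $C$.

Let $\kappa(r,\cdot)$ be the uniform density on $[\rho,2\rho]$, where $\rho=\max(1,1/r)$. Write $v\kappa$ for $\int v(r)\kappa(r,\cdot)\,dr$, with $t$ held fixed if it is present. On the support of $\kappa$ we have $rr'\ge1$. Two steps of $\kappa$ always lead to the uniform law on $[1,2]$, so $\kappa^3=\kappa^2$. Define

$$e_1=e-e\kappa+\tfrac12e\kappa^2,\qquad \bar e_1=\bar e+\bar e\kappa+\bar e\kappa^2,\qquad v=\bar e_1\pi-e_1 .$$

Then $v\ge0$ and $e_1+e_1\kappa=e$. The measure

$$Q_2(r,r',t)=v(r,t)\kappa(r,r')+v(r',t)\kappa(r',r)$$

therefore has marginal $(\bar e_1+\bar e_1\kappa)\pi-e$. It follows that $(1-\omega)\mathcal N+Q_1+Q_2$ has marginal

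$$\psi(r)\pi(t)+(\zeta-e)(r,t),\qquad \psi=\chi1_G+\bar e_1+\bar e_1\kappa. \tag{6}$$

**Step 3.** Take $k=\lceil\gamma m\rceil$ for a small absolute $\gamma>0$. By (5), the total mass $Z=\int\psi$ is $1+o(1)$ as $m\to\infty$. Since $\int r'^2\kappa(r,r')\,dr'\le4\max(1,r^{-2})$, (5) also gives $\int r^2\psi\le1+o(1)$.

Divide by $Z$ to obtain the law of $(x,x')$. For large $m$ it dominates $0.99\,\mathcal N$, and its coordinates have second moments at most 2. Let $\Psi$ be the common law of $x$ and $x'$. Let $\Pi$ be the law of $\delta mt+\epsilon$ when $t\sim\pi$.

Let $\phi$ be the standard normal density. By (6), the $L^1$ distance between the law of $(x,Y)$ and $\Psi\otimes\Pi$ is

$$\frac1Z\iint\Big|\int\phi(y-\delta mt)(\zeta-e)(r,t)\,dt\Big|\,dy\,dr.$$

By (5) this is at most $C^ke^{-c_0m}$. For a second bound, expand $\phi(y-\delta mt)$ to order $k-1$ in $t$. The polynomial terms integrate to zero. The remainder has $L^1(dy)$ norm at most $|\delta mt|^k/\sqrt{k!}$, since $\|\phi^{(k)}\|_1\le\sqrt{k!}$. Using $k!\ge(k/3)^k$ and combining the two bounds, the distance is at most

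$$C^k(3m/k)^{k/2}e^{-c_0m}\min(1,\delta\sqrt m)^k\ \le\ e^{-c_0m/2}\min(1,\delta\sqrt m)^k$$

when $\gamma$ is small and $m$ is large. For small $c$ and large $s$, this is at most $\xi/4$. The same holds for $(x',Y)$, so Lemma 2 applies.

To check Condition 1, bound each block that meets $B$ from below by $0.99\,N(0,I)$ and keep the other blocks unchanged. This gives normal tails with $K=2$. ∎

*Proof of Theorem 5(b).* Constants may now depend on $d$. Let $m=\lfloor s/(2d)\rfloor$. Group $g$ consists of the real and imaginary parts of $z_{g1},\dots,z_{gm}\in\mathbb C$. Put

$$f=\delta\,\mathrm{Re}\sum_{i=1}^m\prod_{g=1}^dz_{gi},\qquad t=f\big/\big(\delta\sqrt{2^{d-1}m}\big).$$

This polynomial satisfies Condition 3.

Under $\mathcal N$, given all groups but $g$, we have $t\sim N(0,v_g)$. Here $v_g$ is an average of $m$ independent products of $d-1$ standard exponential variables. Such products have tails at most $C\exp(-cx^{1/(d-1)})$. The concentration inequality for sums with these tails (Kuchibhotla and Chakrabortty, 2022) gives, for fixed $a>0$,

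$$\mathcal N(|v_g-1|>a)\le\Delta_0:=C\exp(-cm^{1/(d-1)}).$$

For nonempty $G\subset\{1,\dots,d\}$, let $p_G$ be the conditional density of $t$ given the groups outside $G$. For any $g\in G$, it is a conditional expectation of the $N(0,v_g)$ density. It therefore depends on the predictors only through the moduli $|z_{gi}|$. Let $\pi$ now be the $N(0,1+\omega)$ density, and set

$$\rho=\pi+(1-\omega)\sum_{G\neq\emptyset}(-1)^{|G|}p_G.$$

Integrating over group $g$ cancels the terms in pairs, except for $G=\{g\}$. Thus

$$E_g\rho=\pi-(1-\omega)p_{\{g\}}. \tag{7}$$

Define $\tilde\rho$ in the same way, with $v_g$ clipped to $[1-a,1+a]$ in each $p_G$. Then $\|\rho-\tilde\rho\|_1\le C\Delta_0$ with respect to $\mathcal N\otimes dt$.

For a small enough constant $a\le\omega/2$ we have $0\le\tilde\rho\le C\pi$. Indeed, outside a fixed interval every clipped density is at most $2^{-d}\pi$. Inside it, the clipped densities converge uniformly to $\phi$ as $a\to0$, while $\pi\ge(1-\omega/2)\phi$ and $\sum_{G\ne\emptyset}(-1)^{|G|}=-1$.

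Given the moduli, $t$ has under $\mathcal N$ a positive density on $(-t^*,t^*)$, where

$$t^*=(2^{d-1}m)^{-1/2}\sum_i\prod_g|z_{gi}|.$$

We have $t^*\ge c\sqrt m$ except with probability $e^{-cm}$. Hence $\tilde\rho$ gives mass at most $Ce^{-cm}$ to $\{|t|\ge t^*\}$, and we absorb this into $\Delta_0$.

Let $Q$ give the moduli and $t$ the density $\tilde\rho\,1\{|t|<t^*\}$. Given these, let the phases have their conditional law under $\mathcal N$. Then $Q$ is absolutely continuous. The variable $t$ depends on the phases only through the sums $\sum_g\arg z_{gi}$ modulo $2\pi$. Consequently the phases outside any one group remain independent and uniform given the moduli and $t$.

By (7), under $(1-\omega)\mathcal N+Q$ the joint measure of $t$ and any $d-1$ groups is within $C\Delta_0$ of the product of $\pi$ and the standard normal law. In particular, the total mass is $1+O(\Delta_0)$. After normalization the law dominates $0.99\,\mathcal N$ for large $m$.

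Passing from $t$ to $Y$ cannot increase the $L^1$ distance. Lemma 2, with groups of size $2m$ and $\Psi=N(0,I_{2m})$, gives the result. The full design dominates $0.99\,N(0,I_p)$, so Condition 1 holds with normal tails and $K=2$. ∎
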